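# The exact worst-case condition number of adaptive BDDC for plane wave discretizations of two-dimensional Helmholtz equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level adaptive BDDC algorithm of Peng, Wang and Shu for weighted plane wave least-squares (PWLS) discretizations is analyzed without any change to the algorithm. Let $\Theta\ge1$ be the tolerance and $C_F$ the maximum number of interfaces per subdomain. The condition number is proved to be at most $(1+C_F(\sqrt\Theta-1))^2$. This bound tends to one as $\Theta\to1$. For $C_F\ge2$ it is smaller than both the original bound $2C_F^2\Theta$ and the general adaptive BDDC bound $C_F^2\Theta$. For every $C_F\ge2$ and $\Theta>1$, and for both multiplicity and deluxe scaling, it is the exact supremum over PWLS systems on polygons with variable wave number. Finally, for deluxe scaling on uniform Cartesian meshes and partitions with constant wave number $\kappa$, condition number $1+\varepsilon$ is reached with $O(\varepsilon^{-1}\log(H/h))$ primal unknowns per interface when $h\kappa$ and the plane wave directions are fixed.

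**Keywords:** Helmholtz equation, plane wave discretization, BDDC algorithm, adaptive primal constraints, sharp condition number bound

**MSC:** 65N30, 65F10, 65N55

## 1. Introduction

The Helmholtz equation describes time-harmonic acoustic and electromagnetic waves. Plane wave methods [3] build the oscillation of its solutions into the basis functions. Among them, the weighted plane wave least-squares (PWLS) method [4, 5] produces a Hermitian positive definite (HPD) matrix. The conjugate gradient method therefore applies, but the matrix is badly conditioned and a preconditioner is needed.

Balancing domain decomposition by constraints (BDDC) [6] is a standard preconditioner for HPD systems. Its adaptive versions [7, 8, 9, 10] solve an eigenvalue problem on each interface and make primal all modes with eigenvalues above a tolerance $\Theta$. Peng, Wang and Shu [1] developed such an algorithm for two-dimensional PWLS systems. For the preconditioned operator $\hat G$ they proved
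$$\operatorname{cond}(\hat G)\le 2C_F^2\Theta$$
[1, Lemma 4.2 and Theorem 4.1], where $C_F$ is the maximum number of interfaces per subdomain. The three-dimensional extension [2] has a bound of the same form.

The best bound known to us for this type of coarse space is $C_F^2\Theta$; see Pechstein and Dohrmann [10, Theorem 3.10]. Sousedík [11, Remark 4.3] lists further sources and notes that the factor $C_F^2$ is pessimistic in experiments. Spillane and Rixen [12] obtain a bound linear in the number of neighbours, but for different methods with different coarse spaces. These results do not decide whether the quadratic factor is necessary in adaptive BDDC. Moreover, the bound $C_F^2\Theta$ never falls below $C_F^2$, however small the tolerance.

In this paper we determine the worst case of the algorithm of [1] exactly. Theorem 4.1 states that
$$\operatorname{cond}(\hat G)\le\bigl(1+C_F(\sqrt\Theta-1)\bigr)^2. \tag{1.1}$$
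Table 1 compares the three bounds for Cartesian partitions. Its last two tolerances are used in the experiments of [1].

*Table 1. Upper bounds for $C_F=4$, rounded up.*

| $\Theta$ | $2C_F^2\Theta$ | $C_F^2\Theta$ | (1.1) |
|---|---|---|---|
| 1.05 | 33.6 | 16.8 | 1.21 |
| 2.95 | 94.4 | 47.2 | 15.0 |
| 4.22 | 135.1 | 67.6 | 27.3 |

Theorem 5.1 shows that (1.1) cannot be lowered for any $C_F\ge2$ and $\Theta>1$, with either multiplicity or deluxe scaling. In particular, quadratic growth in $C_F$ does occur. The examples are actual PWLS systems with three plane waves per element. They use a comb-shaped domain, small $h\kappa$ and large jumps in $\kappa$. We do not claim sharpness for constant media or for Cartesian partitions of a rectangle.

Two further results complement (1.1). Theorem 4.2 bounds a sum over the whole spectrum with no dependence on $C_F$. Theorem 6.1 shows that tolerances near one are compatible with coarse spaces of logarithmic size per interface. It assumes deluxe scaling, Cartesian meshes and partitions, fixed directions, $h\kappa$ bounded above and below, and a constant or nonresonant piecewise constant medium.

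The earlier proofs add up the norms of the interface jump operators, and lose a factor $C_F$ twice. We add up their Hermitian parts. This suffices because the norm of a projection can be read from its Hermitian part, a known fact for which we refer to Simoncini and Szyld [14]. An inequality of a similar shape, for spectral projectors and without locality, is due to Smith [15].

Sections 2 and 3 recall the discretization and the algorithm. Section 4 proves the upper bounds, Section 5 proves sharpness, and Section 6 estimates the size of the coarse problem. Section 7 concludes.

## 2. Weighted plane wave least squares formulation

### 2.1. Model problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon. We consider
$$-\Delta u-\kappa^2u=0\ \text{ in }\Omega,\qquad(\partial_{\mathbf n}+i\kappa)u=g\ \text{ on }\partial\Omega .$$

### 2.2. Weighted plane wave least squares discretization

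Let $\mathcal T_h$ be a quadrilateral mesh of size $h$, and let $\kappa$ equal a constant $\kappa_K>0$ on each element $K$. Fix distinct unit vectors $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_p$. A discrete function has the form
$$u_K(\mathbf x)=\sum_{l=1}^pu_{K,l}\,e^{i\kappa_K\mathbf x\cdot\boldsymbol\alpha_l}\quad\text{on }K,$$
with coefficient vector $\vec u_K\in\mathbb C^p$. For an edge $\gamma$ between $K$ and $K'$, put $\kappa_\gamma=(\kappa_K+\kappa_{K'})/2$. With the weights of [1], the PWLS form is given by
$$
\begin{aligned}
a(u,u)={}&\sum_{\gamma\text{ interior}}(h^{-1}+\kappa_\gamma)\int_\gamma\Bigl(|u_K-u_{K'}|^2+\kappa_\gamma^{-2}|\partial_{\mathbf n}(u_K-u_{K'})|^2\Bigr)ds\\
&+\sum_{\gamma\subset\partial\Omega}(h^{-1}+\kappa_K)\int_\gamma|\kappa_K^{-1}\partial_{\mathbf n}u_K+iu_K|^2\,ds .
\end{aligned}\tag{2.1}
$$
This form is HPD [1, Section 2].

## 3. Adaptive BDDC preconditioner

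This section restates the two-level algorithm of [1] in terms of coefficient vectors.

### 3.1. Domain decomposition and Schur complement problem

The domain is divided into nonoverlapping subdomains $D_r$. Their common edges, the interfaces $F_k$, cut through elements. Each element is of one of three kinds:

- it is interior to a subdomain;
- it contains an interior vertex of the partition;
- it belongs to exactly one interface and is shared by the two adjacent subdomains.

Let $n_k$ be the number of coefficients belonging to $F_k$. Let $\mathcal M_r$ index the interfaces of $D_r$, so that $C_F=\max_r|\mathcal M_r|$. We write $D_r$ and $D_j$ for the two subdomains adjacent to $F_k$.

Restricting the integrals in (2.1) to $\bar D_r$ gives positive semidefinite forms $a_r$ with $a=\sum_ra_r$. Let $W^{(r)}$ be the space of coefficients on the interface and vertex elements of $D_r$. For $w\in W^{(r)}$, let $w_k\in\mathbb C^{n_k}$ be its component on $F_k$. Let $|w|_r^2$ be the minimum of $a_r(u,u)$ over all extensions $u$ of $w$ to the interior elements.

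On $\prod_rW^{(r)}$ define the Hermitian form $\tilde a$ and the jumps by
$$\tilde a(w,w)=\|w\|^2=\sum_r|w^{(r)}|_r^2,\qquad[w]_k=w^{(r)}_k-w^{(j)}_k .$$
Let $\hat W$ consist of the $w$ whose copies agree on all shared elements. The restriction of $\tilde a$ to $\hat W$ is the Schur complement of $a$.

### 3.2. Dual and primal spaces

Define Hermitian matrices $S_k^{(r)}\ge\bar S_k^{(r)}\ge0$ as follows. The number $v^HS_k^{(r)}v$ is $|w|_r^2$ for the $w$ with $w_k=v$ and all other components zero, and
$$v^H\bar S_k^{(r)}v=\min\{|w|_r^2:\ w\in W^{(r)},\ w_k=v\}.$$
Throughout, the $S_k^{(r)}$ are assumed positive definite, as the nonsingular deluxe scaling of [1] requires. This holds in the settings of Sections 5 and 6.

The scaling matrices satisfy $D_k^{(r)}+D_k^{(j)}=I$. *Multiplicity scaling* is $D_k^{(r)}=I/2$, and *deluxe scaling* is $D_k^{(r)}=(S_k^{(r)}+S_k^{(j)})^{-1}S_k^{(r)}$. Put
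$$A_k=(D_k^{(j)})^HS_k^{(r)}D_k^{(j)}+(D_k^{(r)})^HS_k^{(j)}D_k^{(r)},\qquad B_k=\bar S_k^{(r)}:\bar S_k^{(j)} .$$
Here the parallel sum [16] of positive semidefinite matrices satisfies
$$v^H(S:S')v=\min_z\bigl(z^HSz+(v-z)^HS'(v-z)\bigr),\tag{3.1}$$
and $z=(S+S')^\dagger S'v$ is a minimizer.

The matrix $A_k$ is positive definite. Taking $z=D_k^{(j)}v$ in (3.1) shows that $B_k\le A_k$. Hence the problem $B_kv=\lambda^{-1}A_kv$ has an $A_k$-orthonormal basis of eigenvectors, with real eigenvalues $\lambda\in[1,\infty]$.

The *dual space* $\Delta_k$ is spanned by the eigenvectors with $\lambda\le\Theta$. Its dimension is $n_\Delta^k$, and the other $n_\Pi^k$ eigenvectors are *primal*. We order the dual eigenvalues as
$$\Theta\ge\theta_k:=\lambda_{k,1}\ge\lambda_{k,2}\ge\dots\ge\lambda_{k,n_\Delta^k}\ge1,$$
and set $\theta_k=1$ if $\Delta_k=\{0\}$. The partially coupled space is
$$\tilde W=\{w:\ \text{the vertex copies agree, and }[w]_k\in\Delta_k\text{ for all }k\}.$$

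By (3.1) and the definition of $\bar S_k^{(r)}$,
$$[w]_k^HB_k[w]_k\le\|w\|_k^2:=|w^{(r)}|_r^2+|w^{(j)}|_j^2 .\tag{3.2}$$
Thus any $w\in\tilde W$ with $\|w\|=0$ has no jumps, so it lies in $\hat W$ and vanishes. Hence $\tilde a$ is an inner product on $\tilde W$.

### 3.3. BDDC preconditioner

The averaging operator $E:\tilde W\to\hat W$ keeps the vertex values and replaces both copies on $F_k$ by $D_k^{(r)}w_k^{(r)}+D_k^{(j)}w_k^{(j)}$. It is a projection onto $\hat W$.

Applied to the residual $\tilde a(\hat w,\cdot)$, Algorithm 3.1 of [1] finds $w\in\tilde W$ with $\tilde a(w,v)=\tilde a(\hat w,Ev)$ for all $v\in\tilde W$, and returns $Ew$. The preconditioned operator is therefore
$$\hat G=EE^*|_{\hat W},$$
where $*$ denotes the adjoint for $\tilde a$.

The jump operator $P=I-E$ splits as $P=\sum_kP_k$. The only nonzero components of $P_kw$ are
$$(P_kw)_k^{(r)}=D_k^{(j)}[w]_k,\qquad(P_kw)_k^{(j)}=-D_k^{(r)}[w]_k .$$
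Since $[P_kw]_k=[w]_k$, each $P_k$ maps $\tilde W$ into itself. Moreover,
$$P_k^2=P_k,\qquad\operatorname{rank}P_k=n_\Delta^k,\qquad\|P_kw\|_k^2=[w]_k^HA_k[w]_k .\tag{3.3}$$

## 4. Analysis of the condition number bound

The first lemma is known; see [14] for the field of values of a projection and [13] for the connection with BDDC. We include its short proof.

**Lemma 4.1.** *Let $P$ be a projection on a finite-dimensional Hilbert space and let $E=I-P$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $P$ that exceed one. Then:*

1. *the negative eigenvalues of $P+P^*$ are $1-\sigma_1,\dots,1-\sigma_m$;*
2. *the eigenvalues of $EE^*$ on $\operatorname{ran}E$ are $\sigma_1^2,\dots,\sigma_m^2$, and any others equal one.*

*Proof.* With respect to $\operatorname{ran}E\oplus(\operatorname{ran}E)^\perp$ we have $P=\begin{pmatrix}0&L\\0&I\end{pmatrix}$. A singular value decomposition of $L$ splits $P$ into an orthogonal sum of scalar blocks $0$ and $1$ and blocks $\begin{pmatrix}0&t\\0&1\end{pmatrix}$ with $t>0$.

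A block of the last kind has singular values $0$ and $\sigma=\sqrt{1+t^2}$. On it, $P+P^*$ has eigenvalues $1\pm\sigma$, and $EE^*$ multiplies the first basis vector by $\sigma^2$. The scalar blocks contribute only the eigenvalues $0$ and $2$ to $P+P^*$, and only the eigenvalue $1$ to $EE^*$ on $\operatorname{ran}E$. ∎

**Lemma 4.2.** *For each interface $F_k$ there are linear functionals $\ell_{k,l}$, $1\le l\le n_\Delta^k$, such that for all $w\in\tilde W$*
$$\sum_l|\ell_{k,l}(w)|^2\le\|w\|_k^2,\qquad-2\operatorname{Re}\tilde a(P_kw,w)\le\sum_l\bigl(\sqrt{\lambda_{k,l}}-1\bigr)|\ell_{k,l}(w)|^2 .\tag{4.1}$$

*Proof.* Suppose that $[w]_k$ has no component along the first $l-1$ dual eigenvectors. Then (3.2) and (3.3) give
$$\|P_kw\|_k^2\le\lambda_{k,l}\|w\|_k^2 .\tag{4.2}$$
Let $H_k$ be the quotient of $\tilde W$ by the null space of $\|\cdot\|_k$, with inner product $(\cdot,\cdot)_k$. By (4.2) with $l=1$, the operator $P_k$ induces a projection on $H_k$ of rank at most $n_\Delta^k$. By (4.2) and the min–max principle, its $l$th singular value is at most $\sqrt{\lambda_{k,l}}$.

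Apply Lemma 4.1 in $H_k$. The negative eigenvalues of $P_k+P_k^*$ there, in increasing order, are bounded below by $1-\sqrt{\lambda_{k,l}}$. Let $\psi_l$ be corresponding orthonormal eigenvectors. Put $\ell_{k,l}(w)=(w,\psi_l)_k$, and put $\ell_{k,l}=0$ for the remaining indices.

Bessel's inequality gives the first estimate in (4.1). The spectral theorem gives the second with $(P_kw,w)_k$ in place of $\tilde a(P_kw,w)$. These two numbers are equal, since $P_kw$ vanishes on all subdomains other than $D_r$ and $D_j$. ∎

**Theorem 4.1.** *For every $\Theta\ge1$ and every scaling with $D_k^{(r)}+D_k^{(j)}=I$,*
$$\operatorname{cond}(\hat G)\le\Bigl(1+\max_r\sum_{k\in\mathcal M_r}(\sqrt{\theta_k}-1)\Bigr)^2\le\bigl(1+C_F(\sqrt\Theta-1)\bigr)^2 .$$

*Proof.* Let $\beta=\max_r\sum_{k\in\mathcal M_r}(\sqrt{\theta_k}-1)$. Summing (4.1) over the interfaces gives
$$
\begin{aligned}
-2\operatorname{Re}\tilde a(Pw,w)&\le\sum_k(\sqrt{\theta_k}-1)\|w\|_k^2\\
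&=\sum_r|w^{(r)}|_r^2\sum_{k\in\mathcal M_r}(\sqrt{\theta_k}-1)\le\beta\|w\|^2 .
\end{aligned}
$$
So no eigenvalue of $P+P^*$ is below $-\beta$. By Lemma 4.1, the spectrum of $\hat G$ lies in $[1,(1+\beta)^2]$. ∎

**Remark 4.1.** The first inequality of Theorem 4.1 holds in a more general setting. Suppose that $I-E$ is a sum of projections $P_k$, that $P_kw$ vanishes outside a set $\mathcal N_k$ of subdomains, and that $\|P_kw\|^2\le\theta_k\sum_{r\in\mathcal N_k}|w^{(r)}|_r^2$ with $\theta_k\ge1$. Then the same proof applies with $\mathcal M_r=\{k:r\in\mathcal N_k\}$. It therefore covers other discretizations and three-dimensional problems whenever their local eigenvalue problems supply such estimates.

The same lemma controls the rest of the spectrum.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the eigenvalues $\mu_i$ of $\hat G$ satisfy, for every $q\ge1$,*
$$\sum_i(\sqrt{\mu_i}-1)^q\le C_F^{\,q-1}\sum_{k,l}\bigl(\sqrt{\lambda_{k,l}}-1\bigr)^q .$$

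*Proof.* For $\mu_i>1$, let $w_i$ be orthonormal eigenvectors of $P+P^*$ with eigenvalues $1-\sqrt{\mu_i}$. Put $m_{ikl}=|\ell_{k,l}(w_i)|^2$. By (4.1), $\sum_{k,l}m_{ikl}\le C_F$. Each $\ell_{k,l}$ has norm at most one on $\tilde W$, so Bessel's inequality gives $\sum_im_{ikl}\le1$. By (4.1) and Hölder's inequality,
$$(\sqrt{\mu_i}-1)^q\le\Bigl(\sum_{k,l}m_{ikl}(\sqrt{\lambda_{k,l}}-1)\Bigr)^q\le C_F^{\,q-1}\sum_{k,l}m_{ikl}(\sqrt{\lambda_{k,l}}-1)^q .$$
Sum over $i$. ∎

For $q=1$ the constant $C_F$ disappears. In particular, for $t>1$ the proportion of eigenvalues of $\hat G$ that are at least $t$ is at most $(\sqrt\Theta-1)/(\sqrt t-1)$, on every partition.

## 5. Sharpness of the condition number bound

Fix $f\ge2$, $p=3$ and any three distinct directions. The scaling is either multiplicity or deluxe. In both cases the spectrum of $\hat G$ is unchanged if all $a_r$ are multiplied by one positive number. It is also unchanged if the coordinates on a shared element are changed in the same way in all its subdomains.

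### 5.1. PWLS systems with a prescribed Schur complement

**Lemma 5.1.** *Let $Q(x,y)$, $x\in\mathbb C^f$, $y\in\mathbb C$, be a positive definite Hermitian form with a real matrix, and let $\rho,\eta>0$. There is a family of PWLS systems, indexed by small $\delta>0$, with the following properties.*

1. *The subdomains are $D_0,\dots,D_f$. The interfaces are $F_k=\partial D_0\cap\partial D_k$ for $1\le k\le f$, and $F_{f+1}=\partial D_1\cap\partial D_2$. There is one interior vertex, shared by $D_0,D_1,D_2$. Thus $C_F=f$.*

2. *There are coordinates on the shared elements, including one coordinate $x_k$ on each $F_k$ with $k\le f$ and one coordinate $y$ at the vertex, in which the forms $h|\cdot|_r^2$ converge as $\delta\to0$ to positive definite forms*
$$Q(x,y)+R_0\quad(r=0),\qquad\rho|x_r|^2+R_r\quad(1\le r\le f).$$
*Here $R_0$ does not involve $x$ or $y$, and $R_r$ does not involve $x_r$. If all coordinates other than $y$ vanish, then $R_1+R_2\le\eta|y|^2$.*

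*Proof.* The idea is that columns of elements carry the variables, and each row of slightly tilted edges contributes one square to $Q$.

*Step 1: domain and partition.* Put $\nu=f+1$, $\mathcal I=\{1,3,\dots,2f-1\}$ and $\mathcal I^+=\mathcal I\cup\{2\}$. Let $K_{m,b}$ be the unit square centred at $(m,b)$, in column $m$ and row $b$. The domain $\Omega$ is formed by the squares with

- $0\le m\le2f$ and $0\le b\le\nu$;
- $m\in\mathcal I$ and $\nu+1\le b\le\nu+3$;
- $m=2$ and $\nu+1\le b\le\nu+2$.

Let $D_0$ be the part of $\Omega$ below the centre line of row $\nu+1$. Cut the remaining part along the centre line of column $2$. This leaves $f$ pieces, and $D_k$ is the piece that meets column $2k-1$.

For $k\le f$, the only element of $F_k$ is $K_{2k-1,\nu+1}$. The element of $F_{f+1}$ is $K_{2,\nu+2}$, and the vertex element is $K_{2,\nu+1}$. This gives property 1.

*Step 2: mesh.* Write $z_{2k-1}=x_k$, $z_2=y$, and $z_m=0$ for $m\notin\mathcal I^+$. Choose real linear forms $\xi_1,\dots,\xi_\nu$ with
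$$Q=\frac1{2f-3/2}\sum_{b=1}^\nu|\xi_b(z)|^2 .\tag{5.1}$$
Since $z_0=0$, there are real numbers $\tau_{m,b}$ with
$$\xi_b(z)=\sum_{m=0}^{2f-1}\tau_{m,b}(z_{m+1}-z_m).$$

For $0\le m\le2f-1$ and $0\le b\le\nu$, move the node $(m+\frac12,b-\frac12)$ to the right by $\delta\sum_{b'=\max(b,1)}^\nu\tau_{m,b'}$. The domain and the partition do not change, and for small $\delta$ the mesh is a conforming mesh of trapezoids. For $1\le b\le\nu$, the edge between $K_{m,b}$ and $K_{m+1,b}$ has normal parallel to $(1,\delta\tau_{m,b})$. All other edges remain horizontal or vertical.

*Step 3: wave numbers.* Put $\varrho_m=\sqrt{2/\rho}$ for $m\in\mathcal I$, and $\varrho_2=2/\sqrt\eta$. Let $\kappa_K=\omega t_K$, where
$$t_{m,b}=\begin{cases}\delta^{-2},&b=0,\\ \delta,&m\in\{0,2f\},\ 1\le b\le\nu,\\ \varrho_m/\delta,&b=\nu+2,\\ 1,&\text{otherwise.}\end{cases}$$
On each element use the coordinates
$$c_K=\sum_lu_{K,l},\qquad\mathbf g_K=(X_K,Y_K)=\sum_lu_{K,l}\boldsymbol\alpha_l .$$
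They are valid coordinates because three distinct points of a circle are not collinear.

For fixed $\delta$ and $\omega\to0$, we have $u_K\to c_K$ and $\nabla u_K/(i\omega)\to t_K\mathbf g_K$ uniformly on $K$. So the integrands of $h\,a(u,u)$ on interior and boundary edges tend, respectively, to
$$|c_K-c_{K'}|^2+\frac{4\,|(t_K\mathbf g_K-t_{K'}\mathbf g_{K'})\cdot\mathbf n|^2}{(t_K+t_{K'})^2}\qquad\text{and}\qquad|c_K+\mathbf g_K\cdot\mathbf n|^2 .\tag{5.2}$$

For $m\in\mathcal I^+$, introduce $z_m$ as a coordinate by substituting
$$Y_{m,b}=z_m/\delta+Y'_{m,b}\quad(1\le b\le\nu+1),\qquad Y'_{m,\nu+1}=0 .$$
On all other elements put $Y'=Y$. This rescales one coordinate on each shared element of row $\nu+1$ and shifts some interior coordinates. The shifts do not affect minimization over the interior coordinates.

Now choose $\omega=\omega(\delta)$ so small that, in the new coordinates, the matrix of each $ha_r$ is within $\delta$ of the matrix given by (5.2).

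*Step 4: the limit $\delta\to0$.* All edge lengths tend to one. An edge cut by an interface gives half of its contribution to each side. By (5.2), the limiting contributions are as follows.

(a) Each interior edge gives $|c_K-c_{K'}|^2$, in addition to its term in (c), (d) or (e).

(b) A vertical boundary edge gives $|c_K\pm X_K|^2$, and a horizontal one gives $|c_K\pm Y'_K|^2$. The sign is that of the outer normal.

(c) For $1\le b\le\nu$, the edges between the elements of row $b$ give
$$\sum_{m=0}^{2f-1}\beta_m\bigl|X^\circ_{m+1,b}-X^\circ_{m,b}+\tau_{m,b}(z_{m+1}-z_m)\bigr|^2 .$$
Here $X^\circ_{0,b}=X^\circ_{2f,b}=0$, and $X^\circ=X$ otherwise. The weights are $\beta_0=\beta_{2f-1}=4$, and $\beta_m=1$ otherwise.

(d) Each vertical interior edge in rows $0$, $\nu+1$ and $\nu+2$ gives $|\zeta X_K-\zeta'X_{K'}|^2$ for some constants $\zeta,\zeta'>0$.

(e) In column $m$, the edge between rows $b$ and $b+1$, when it is an interior edge, gives
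$$
\begin{cases}
4|Y'_{m,0}|^2,&b=0,\\
|Y'_{m,b+1}-Y'_{m,b}|^2,&1\le b\le\nu,\\
4|Y'_{m,\nu+2}-z_m/\varrho_m|^2,&b=\nu+1,\\
4|Y'_{m,\nu+2}|^2,&b=\nu+2.
\end{cases}
$$

In $D_0$, the variables $z$ and $X_{m,b}$ with $1\le m\le2f-1$, $1\le b\le\nu$ occur only in (c), and (c) contains no other variable. As these $X_{m,b}$ vary, the $2f$ expressions inside the moduli of row $b$ take all values with sum $\xi_b(z)$. Since $\sum_m\beta_m^{-1}=2f-3/2$, the minimum for row $b$ is $|\xi_b(z)|^2/(2f-3/2)$. By (5.1), the rows together give $Q(x,y)$.

In $D_k$, the variables $x_k$ and $Y'_{2k-1,\nu+2}$ occur only in the last two terms of (e). Minimizing over the second variable gives $2|x_k|^2/\varrho_{2k-1}^2=\rho|x_k|^2$. If $y$ is the only nonzero variable, the total limiting energy of $D_1$ and $D_2$ is $4|y|^2/\varrho_2^2=\eta|y|^2$.

*Step 5: definiteness.* Suppose that the limiting energy of a subdomain vanishes. By (a), $c$ is constant there. In $D_0$, (e) gives $Y'_{m,0}=0$, and the bottom boundary terms then give $c=0$. In $D_k$, the element $K_{2k-1,\nu+3}$ has both vertical sides on $\partial\Omega$, so $c\pm X=0$ there and again $c=0$.

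Next, (b) and (d) give $X=0$ on every element whose $X$ does not occur in (c). In $D_0$, each column ends at the top either with a boundary edge or with $Y'_{m,\nu+1}=0$, so (b) and (e) give $Y'=0$. Definiteness of $Q$ gives $z=0$, and (c) makes the remaining $X$ vanish. In $D_k$, (b) and the last term of (e) give $Y'=0$. The third term of (e) then gives $x_k=0$, and also $y=0$ if $k\le2$.

Thus every $ha_r$ converges to a positive definite form. Schur complements are continuous at positive definite matrices, so Step 4 gives property 2. ∎

### 5.2. The lower bound

For the chosen scaling and directions, let $\mathcal K(f,\Theta)$ be the supremum of $\operatorname{cond}(\hat G)$ over all polygons, meshes, elementwise constant wave numbers and partitions as in Sections 2 and 3 with $C_F=f$.

**Lemma 5.2.** *Let $s>1$, $\rho>0$ and $\sigma=1+f(s-1)$. Put $d=1/2$ for multiplicity scaling and $d=\rho/(\rho+s)$ for deluxe scaling, and let*
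$$\Lambda(t)=(t+\rho^{-1})\bigl(d^2t+(1-d)^2\rho\bigr).$$
*If $\Lambda(s)<\Theta$, then $\mathcal K(f,\Theta)\ge\Lambda(\sigma)$.*

*Proof.* Let $\mathbf 1=(1,\dots,1)^T\in\mathbb R^f$, $\mathbf q=\sqrt{s-1}\,\mathbf 1$ and $N=I+\mathbf q\mathbf q^T$. Then $N_{kk}=s$, $N\mathbf 1=\sigma\mathbf 1$ and $N^{-1}=I-\sigma^{-1}\mathbf q\mathbf q^T$. Apply Lemma 5.1, with any $\eta>0$, to
$$Q(x,y)=x^HN^{-1}x+(1+\sigma^{-1})|\mathbf q^Tx-y|^2 .$$
This form satisfies
$$Q(x,0)=x^HNx,\qquad\min\{Q(x,y):x_k=1\}=1/N_{kk}=1/s .$$
Multiply all forms by $h$. Since their limits are positive definite, all the matrices of Section 3.2 converge as $\delta\to0$.

Fix $k\le f$, and let $e$ be the unit vector of the coordinate $x_k$ on $F_k$. The limiting matrices are block diagonal with respect to $x_k$ and the other two coordinates. The $x_k$-entries of
$$S_k^{(0)},\quad\bar S_k^{(0)},\quad S_k^{(k)},\quad\bar S_k^{(k)},\quad D_k^{(k)}$$
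are $s$, $1/s$, $\rho$, $\rho$ and $d$. Hence $e$ is an eigenvector of the limiting problem, with eigenvalue $\Lambda(s)$.

For $\delta>0$, let $e_k^\delta$ be the $A_k$-orthogonal projection of $e$ onto $\Delta_k$. The eigenvalues of $A_k^{-1}B_k$ on the primal eigenvectors are below $\Theta^{-1}$. Expanding $e$ in eigenvectors therefore gives
$$\bigl(\Lambda(s)^{-1}-\Theta^{-1}\bigr)\|e-e_k^\delta\|_{A_k}\le\bigl\|A_k^{-1}B_ke-\Lambda(s)^{-1}e\bigr\|_{A_k}\longrightarrow0 .$$
So $e_k^\delta\to e$.

Define $w^\delta$ as follows. On $F_k$, $k\le f$, its copy in $D_0$ is $\sigma e$ and its copy in $D_k$ is $\sigma e-(\sigma+\rho^{-1})e_k^\delta$. All vertex copies have $y=y_0:=\sigma\mathbf q^T\mathbf 1$. All other coordinates vanish. Then $w^\delta\in\tilde W$.

In the limit, $w^\delta$ has $x=\sigma\mathbf 1$ in $D_0$ and $x_k=-1/\rho$ in $D_k$. Thus
$$\lim_{\delta\to0}\|w^\delta\|^2\le f(\sigma+\rho^{-1})+\eta y_0^2 .$$
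The limit of $Pw^\delta$ has $x=d(\sigma+\rho^{-1})\mathbf 1$ in $D_0$ and $x_k=-(1-d)(\sigma+\rho^{-1})$ in $D_k$. Its other coordinates, including $y$, vanish. Thus
$$\lim_{\delta\to0}\|Pw^\delta\|^2=f(\sigma+\rho^{-1})^2\bigl(d^2\sigma+(1-d)^2\rho\bigr)=f(\sigma+\rho^{-1})\Lambda(\sigma).$$

Because there is a vertex element, $\operatorname{rank}P\le\sum_kn_k<\dim\hat W$. By Lemma 4.1, the smallest eigenvalue of $\hat G$ is then one and the largest is at least $\|P\|^2$. Consequently
$$\mathcal K(f,\Theta)\ge\frac{f(\sigma+\rho^{-1})\,\Lambda(\sigma)}{f(\sigma+\rho^{-1})+\eta y_0^2}.$$
Let $\eta\to0$. ∎

**Theorem 5.1.** *Let $f\ge2$, $\Theta>1$ and $p=3$, with any three distinct directions. For both multiplicity and deluxe scaling,*
$$\mathcal K(f,\Theta)=\bigl(1+f(\sqrt\Theta-1)\bigr)^2 .$$

*Proof.* Theorem 4.1 gives the upper bound. For the lower bound we apply Lemma 5.2.

For multiplicity scaling take $\rho=1$, so that $\Lambda(t)=(t+1)^2/4$. The lemma applies for $1<s<2\sqrt\Theta-1$ and gives $\mathcal K\ge(1+f(s-1)/2)^2$. Let $s$ increase to $2\sqrt\Theta-1$.

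For deluxe scaling fix $1<s<\sqrt\Theta$ and let $\rho\to\infty$. Then $d\to1$ and $(1-d)^2\rho\to0$, so $\Lambda(t)\to t^2$. The lemma applies for all large $\rho$ and gives $\mathcal K\ge(1+f(s-1))^2$. Let $s$ increase to $\sqrt\Theta$. ∎

## 6. Size of the coarse problem

Theorem 4.1 makes tolerances near one useful, provided that they leave most interface unknowns dual. We prove this for large subdomains under the following assumptions.

**(A1)** $\Omega$ is a rectangle with a uniform square mesh. It is partitioned by horizontal and vertical lines through element centres, with at least one line in each direction. For some $n\ge6$, every subdomain meets between $n/2$ and $n$ rows, and between $n/2$ and $n$ columns. We put $H=nh$.

**(A2)** There is $c_0>0$ with $c_0\le h\kappa_K\le1/c_0$ for all $K$. On each interior edge, with unit tangent $\mathbf t$, either $\kappa_K=\kappa_{K'}$ or the nonresonance condition
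$$h\,|\kappa_K\boldsymbol\alpha_l\cdot\mathbf t-\kappa_{K'}\boldsymbol\alpha_{l'}\cdot\mathbf t|\ge c_0\qquad\text{for all }l,l'$$
holds.

For a constant wave number, (A2) only restricts $h\kappa$. In this section $C$ depends only on $c_0$ and the directions.

If two adjacent elements $K,K'$ meet $D_r$, the part $\gamma$ of their common edge in $\bar D_r$ is a whole edge or a half edge. It contributes $\|T_K\vec u_K-T_{K'}\vec u_{K'}\|^2$ to $a_r(u,u)$, where
$$T_K\vec u_K=(h^{-1}+\kappa_\gamma)^{1/2}\,(u_K,\ \kappa_\gamma^{-1}\partial_{\mathbf n}u_K)\in L^2(\gamma)^2 .$$

**Lemma 6.1.** *Under (A1) and (A2), $\|T_K\|\le C$ and*
$$|\vec u_K-\vec u_{K'}|\le C\,\|T_K\vec u_K-T_{K'}\vec u_{K'}\| .$$

*Proof.* The first bound follows from $h\kappa_\gamma\le1/c_0$ and $\kappa_K\le2\kappa_\gamma$.

For the second, move an endpoint of $\gamma$ to the origin and scale to $h=1$. This multiplies the coefficients by numbers of modulus one, which are the same on both sides if $\kappa_K=\kappa_{K'}$.

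Exponentials with different tangential frequencies are linearly independent on $\gamma$. Within one element, a tangential frequency belongs to at most two directions, and two such directions have opposite nonzero normal components. Hence $T_K$ is injective.

If $\kappa_K=\kappa_{K'}$, then $T_K=T_{K'}$. Otherwise the two elements have no tangential frequency in common, so $(\vec u_K,\vec u_{K'})\mapsto T_K\vec u_K-T_{K'}\vec u_{K'}$ is injective. In each case the scaled wave numbers range over a compact set, so the smallest singular value of the injective map is bounded below. ∎

Every subdomain has a vertex element, so Lemma 6.1 shows that the $S_k^{(r)}$ are positive definite. The next proof combines a standard cutoff identity with the use of block averages, as in Bebendorf and Hackbusch [17].

**Lemma 6.2.** *Assume (A1) and (A2), and let $0<\vartheta<1$ and $k\in\mathcal M_r$. Then*
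$$v^H\bar S_k^{(r)}v\ge(1-\vartheta^2)\,v^HS_k^{(r)}v$$
*on a subspace of $\mathbb C^{n_k}$ of codimension at most $C\vartheta^{-2}\log n$.*

*Proof.* Write $|u|_{a_r}^2=a_r(u,u)$. Call a function on $D_r$ *harmonic* if it is $a_r$-orthogonal to all functions supported on interior elements. Let $U$ consist of the harmonic functions that vanish on all shared elements not belonging to $F_k$. Let $V$ consist of the harmonic functions that vanish on the elements of $F_k$. We identify $U$ with $\mathbb C^{n_k}$. The forms of $S_k^{(r)}$ and $\bar S_k^{(r)}$ are then $|u|_{a_r}^2$ and $\min_{v\in V}|u+v|_{a_r}^2$.

*Step 1: a cutoff.* Index the elements meeting $D_r$ by $(m,b)\in\{0,\dots,m_*\}\times\{0,\dots,b_*\}$, with $F_k$ cutting the row $b=0$. Put
$$d=1+\min(m,m_*-m)+b,\qquad e=\min(m,\,m_*-m,\,b_*-b).$$
Away from the corners $(0,0)$ and $(m_*,0)$, (A1) gives $e+b=\min(d-1,b_*)\ge d/5$, and we set $\chi=e/(e+b)$. At each of these corners, set $\chi=1$ if the element belongs to $F_k$, and $\chi=0$ otherwise.

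Then $\chi=1$ on the elements of $F_k$, and $\chi=0$ on all other shared elements. Since $e$ and $b$ change by at most one between neighbours,
$$|\chi_K-\chi_{K'}|\le5/\max(d_K,d_{K'}).$$

For $u\in U$ and $v\in V$, both $(1-\chi)u$ and $\chi v$ are supported on interior elements. Hence
$$a_r(u,v)=a_r(\chi u,v)-a_r(u,\chi v).$$
The boundary terms cancel in this difference. With $J^\pm u=T_K\vec u_K\pm T_{K'}\vec u_{K'}$, an interior edge contributes
$$\tfrac12(\chi_K-\chi_{K'})\bigl((J^+u,J^-v)-(J^-u,J^+v)\bigr).$$
Put $\|u\|_d^2=\sum_K|\vec u_K|^2/d_K^2$. Lemma 6.1 and the Cauchy–Schwarz inequality give
$$|a_r(u,v)|\le C\bigl(\|u\|_d\,|v|_{a_r}+|u|_{a_r}\|v\|_d\bigr).\tag{6.1}$$

*Step 2: graded blocks.* Let $0<\eta\le1$, and consider the half $m\le m_*/2$. Take the corner $(0,0)$ as one block. For each integer $0\le q\le\log_2n$, the set $2^q\le\max(m,b)<2^{q+1}$ consists of three squares of side $2^q$. Cut each square into at most $9\eta^{-2}$ rectangular blocks with sides at most $\max(1,\lfloor\eta2^q\rfloor)$, and intersect these with the half. Treat the other half symmetrically.

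This gives at most $C\eta^{-2}\log n$ blocks. Each is a single element or has sides at most $\eta$ times the minimum of $d$ on it.

Let $Z$ be the space of functions whose coefficient vectors have mean zero on every block. Its codimension is $m_0\le C\eta^{-2}\log n$. On a block with sides at most $\ell$, the discrete Poincaré inequality for mean-zero vectors reads
$$\sum_K|\vec u_K|^2\le\ell^2\sum_{K,K'\text{ adjacent}}|\vec u_K-\vec u_{K'}|^2 .$$
Functions in $Z$ vanish on single-element blocks. Together with Lemma 6.1, this gives $\|u\|_d\le C\eta|u|_{a_r}$ on $Z$. In particular, $a_r$ is definite on $Z$. Taking $\eta=\vartheta/C$ with $C$ large, we obtain from (6.1)
$$|a_r(u,v)|\le\vartheta\,|u|_{a_r}|v|_{a_r}\qquad(u\in U\cap Z,\ v\in V\cap Z).\tag{6.2}$$

*Step 3: the subspace.* Let $V'$ be the $a_r$-orthogonal complement of $V\cap Z$ in $V$. Then $V=(V\cap Z)\oplus V'$ and $\dim V'\le m_0$. The $u\in U\cap Z$ that are $a_r$-orthogonal to $V'$ form a subspace of codimension at most $2m_0$ in $U$. For such $u$, (6.2) extends to all $v\in V$, and hence $|u+v|_{a_r}^2\ge(1-\vartheta^2)|u|_{a_r}^2$. ∎

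**Theorem 6.1.** *Assume (A1) and (A2), and use deluxe scaling. For every $\Theta>1$ and every interface,*
$$n_\Pi^k\le C\,\frac{\Theta}{\Theta-1}\,\log\frac Hh .$$
*In particular, for $0<\varepsilon\le1$, the tolerance $\Theta=1+\varepsilon/5$ gives*
$$\operatorname{cond}(\hat G)\le1+\varepsilon,\qquad n_\Pi^k\le C\varepsilon^{-1}\log(H/h).$$

*Proof.* Let $Y^{(r)}$ and $Y^{(j)}$ be the subspaces of Lemma 6.2 for $\vartheta^2=1-1/\Theta$. Put $L=(\bar S_k^{(r)}+\bar S_k^{(j)})^\dagger\bar S_k^{(j)}$. For deluxe scaling, (3.1) shows that $A_k=S_k^{(r)}:S_k^{(j)}$.

Suppose that $z=Lv\in Y^{(r)}$ and $v-z\in Y^{(j)}$. Then
$$
\begin{aligned}
v^HA_kv&\le z^HS_k^{(r)}z+(v-z)^HS_k^{(j)}(v-z)\\
&\le\Theta\bigl(z^H\bar S_k^{(r)}z+(v-z)^H\bar S_k^{(j)}(v-z)\bigr)=\Theta\,v^HB_kv .
\end{aligned}
$$
Such $v$ form a subspace of codimension at most $C\vartheta^{-2}\log n$. This subspace meets the span of the primal eigenvectors only in zero, which bounds $n_\Pi^k$.

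For $\Theta=1+\varepsilon/5$ we have $\sqrt\Theta-1\le\varepsilon/10$. Since $C_F\le4$, Theorem 4.1 gives $\operatorname{cond}(\hat G)\le(1+2\varepsilon/5)^2\le1+\varepsilon$. ∎

**Remark 6.1.** The constant $C$ comes from a compactness argument and may be very large. No uniformity as $p\to\infty$ or $h\kappa\to0$ is claimed. The constant-medium counts in [1, Table 2] still grow almost linearly in $H/h$ over the range tested there, so Theorem 6.1 should be read as an asymptotic statement.

## 7. Conclusions

The condition number of the two-level adaptive BDDC algorithm of [1] is at most $(1+C_F(\sqrt\Theta-1))^2$. For $C_F\ge2$ and either standard scaling, no smaller function of $C_F$ and $\Theta$ is valid for all PWLS systems. Any further improvement must therefore use more information about the system, or change the algorithm. Under (A1) and (A2), deluxe scaling reaches any prescribed condition number above one with logarithmically many primal unknowns per interface. The worst case for constant media on Cartesian partitions, and the dependence of the coarse dimension on $p$, are not determined here.
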